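# Errors without avalanches: The number of failing bounds in monotonously weighted Bonferroni confidence intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many of the $m$ bounds of a one-sided simultaneous confidence interval can fail together. We consider intervals obtained by the partitioning principle from weighted Bonferroni tests at level $\alpha$. The p-value functions are continuous and strictly increasing, and the weights are continuous, monotone and sum to one. For the binary counterparts of these intervals, the consonant closed Bonferroni tests, the expected number of errors can be $m\alpha$. We show that with continuous weights it is at most $\alpha\{2+\log(m/2)\}$ under any dependence, and that this bound cannot be lowered by more than $0.43\alpha$. We also determine the worst-case probability of $k\ge2$ or more failures. Over the whole class it is of order $\alpha\min\{1,(1+\log(m/k))/k\}$. It is exactly $2\alpha/k$ over the continuously weighted Holm procedures, and exactly $\alpha^k/k!$ when the p-values are independent.

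## 1 Introduction

The closed testing principle (Marcus et al., 1976) and the partitioning principle (Stefansson et al., 1988) bound the probability of making at least one error. They say nothing about the number of errors once one has occurred. This matters for procedures that pass on significance level, like the monotone weighted Bonferroni tests of Hommel et al. (2007) and the graphical tests of Bretz et al. (2009), where one false rejection can trigger all the others. Brannath and Kluge (2026) extended these tests from binary to continuous parameters. They obtained a general class of simultaneous confidence intervals (SCI), which grew out of the informative SCI of Brannath and Schmidt (2014) and Brannath et al. (2024).

For multiple tests, the number of errors is well studied. Lehmann and Romano (2005) control the probability of $k$ or more false rejections ($k$-FWER) under arbitrary dependence, and Guo and Romano (2007) do so under independence. Gordon (2007, 2012) computed worst-case error rates of monotone step-down tests that treat the hypotheses symmetrically. He showed that for such tests, for instance the unweighted Holm test, the expected number of false rejections is at most $4\alpha$. No such bound holds for weighted tests. Robertson et al. (2020) accordingly modify the graphical algorithm to exploit a $k$-FWER criterion, and point out that simply running it at level $k\alpha$ is invalid.

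In this paper we ask whether the SCI of Brannath and Kluge (2026) inherit the avalanches of their binary predecessors. We are not aware of earlier work on this question. The answer is no. If the weights are continuous, monotone and sum to one, and the p-value functions are continuous and strictly increasing, the worst-case expected number of errors drops from $m\alpha$ to $\alpha\log m+O(\alpha)$. Neither symmetry nor a condition on the dependence is needed. We also obtain the worst-case tail probabilities: up to a constant factor in general, and exactly for Holm-type weights and for independent p-values.

Section 2 introduces the setting. Section 3 presents the inequality on which everything else rests, together with a consequence for the power. Section 4 treats arbitrary dependence and Section 5 independent p-values. We close with a summary and discussion. The formal theorems and all proofs are collected in the Appendix.

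## 2 Monotonously weighted Bonferroni tests and their failing bounds

Let $m\ge2$, $I=\{1,\dots,m\}$ and $0<\alpha<1$, and let $\theta\in\mathbb R^m$ be the true parameter. We make the following assumptions throughout.

**(P)** For every data set, the marginal p-value function $p_i:\mathbb R\to(0,1)$ is continuous and strictly increasing, with limit $0$ at $-\infty$ and a limit above $\alpha$ at $+\infty$. The variable $U_i:=p_i(\theta_i)$ satisfies $\mathbb P(U_i\le u)\le u$ for all $u\ge0$.

**(W)** The weights $w_i:\mathbb R^m\to[0,1]$ are non-random, continuous and sum to one. Each $w_i(\vartheta)$ is non-decreasing in $\vartheta_j$ for all $j\ne i$.

This is the setting of Section 6 in Brannath and Kluge (2026), except that we permit zero weights. It therefore also covers the informative SCI for complete graphs with gatekeepers (Brannath et al., 2024, equation (2.2) and Proposition 2.2). We write $w_T=\sum_{i\in T}w_i$ for $T\subseteq I$. The confidence set and its projection are

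$$C=\{\vartheta\in\mathbb R^m: p_i(\vartheta_i)>\alpha w_i(\vartheta)\text{ for all }i\},\qquad L_i=\inf_{\vartheta\in C}\vartheta_i\in[-\infty,\infty). \tag{1}$$

The set $C$ is open and non-empty. Hence the infimum can be taken over rational points, and $L$ is measurable.

**Definition 1.** We say that the $i$-th bound *fails* if $L_i>\theta_i$, and we denote the number of failing bounds by $V$.

By the Bonferroni inequality, $\mathbb P(V\ge1)\le\alpha$. Upper bounds for $V$ also apply to any lower approximation of $L$. They apply as well to the number of false rejections when $H_i:\theta_i\le\vartheta_i^0$ is rejected for $L_i>\vartheta^0_i$.

**Example 1 – Avalanches with binary parameters.** Suppose that all null hypotheses are true. If their p-values are identical and uniform, the fixed-sequence test rejects all $m$ hypotheses with probability $\alpha$.

Equal initial weights do not prevent this. Take the cyclic graph in which $H_i$ passes its level to $H_{i+1}$, with indices modulo $m$. On an event of probability $\alpha$, draw $j\in I$ and $\xi\in(0,1)$ independently and uniformly, and put $U_{j+r}=\alpha(r+\xi)/m$ for $r=0,\dots,m-1$. Outside this event let the $U_i$ be uniform on $(\alpha,1)$. All p-values are uniform, and again the expected number of false rejections is $m\alpha$.

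## 3 A balance inequality for the confidence bounds

A rejected binary hypothesis passes on all of its level. A continuous bound stops where its p-value meets its level, so a failing bound keeps at least $U_i$ for itself. In Appendix A we show a version of this that holds at every point $z\in\mathbb R^m$:

$$\sum_{i\in T}p_i(L_i)\le\alpha\, w_T(z)\qquad\text{whenever}\quad\{i:L_i>z_i\}\subseteq T\subseteq\{i:L_i\ge z_i\}. \tag{2}$$

It is closely related to the identity $\sum_i p_i(L_i)=\alpha$ in Brannath and Kluge (2026). Our main step is to apply (2) at a vector $z$ of *quantiles of the bounds themselves*.

Fix $\vartheta^0\in\mathbb R^m$ and put $\pi_i=\mathbb P(L_i>\vartheta_i^0)$. Let $Q_i$ be the quantile function of $p_i(\vartheta_i^0)$ and $G_i(y)=\int_0^yQ_i(u)\,du$. Writing $\wedge$ for the minimum, Theorem 1 states that

$$\sum_{i=1}^m G_i(\pi_i\wedge t)\le\alpha\sum_{i=1}^m w_i(\vartheta^0)\,(\pi_i\wedge t)\qquad\text{for all }t>0. \tag{3}$$

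For $\vartheta^0=\theta$, the $\pi_i$ are the failure probabilities and $Q_i(u)\ge u$. Therefore

$$\sum_{i=1}^m(\pi_i\wedge t)^2\le2\alpha\sum_{i=1}^m w_i(\theta)\,(\pi_i\wedge t)\le2\alpha t\qquad\text{for all }t>0. \tag{4}$$

In particular, the $k$-th largest failure probability is at most $2\alpha/k$. In Example 1 all of them equal $\alpha$.

### 3.1 A consequence for the power

The informative SCI cited above are known to lose some power against the test from which they are derived. Inequality (3) shows that no tuning of weights satisfying (W) can remove this loss in general.

Let $\vartheta^0$ be the vector of null boundaries, and suppose that $k\ge2$ hypotheses are each rejected with probability at least $t$. Suppose also that their p-values come from normal statistics with a common non-centrality $\delta$. Then $Q_i(u)=\Phi(\Phi^{-1}(u)-\delta)$ and $G_i(t)\ge\frac t2Q_i(\frac t2)$, so (3) gives

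$$\delta\ge\Phi^{-1}(1-2\alpha/k)+\Phi^{-1}(t/2).$$

The required $\delta$ thus grows at least like $\sqrt{2\log k}$, whatever the correlation. For the fixed-sequence test with perfectly correlated statistics it does not depend on $k$.

## 4 The number of failing bounds under arbitrary dependence

Integrating (4) over $t$ yields our main result (Theorem 2). For all weights satisfying (W) and every dependence between the p-values,

$$\mathbb E V\le\alpha\{2+\log(m/2)\}. \tag{5}$$

The logarithm disappears if the weights at the true parameter are balanced, because

$$\mathbb EV\le\alpha\Big\{1+\Big(m\sum_{i=1}^m w_i(\theta)^2\Big)^{1/2}\Big\}. \tag{6}$$

If the weights are equal at $\theta$, this is $2\alpha$, however they behave elsewhere. The cyclic graph of Example 1 gives $m\alpha$ instead. For the tail probabilities we obtain

$$\mathbb P(V\ge k)\le\frac{2\alpha}{k}\{1+\log(m/k)\},\qquad 1\le k\le m. \tag{7}$$

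For instance, with $m=100$ and $\alpha=0.025$ the binary tests can make $2.5$ errors on average, whereas (5) is below $0.15$.

### 4.1 Continuously weighted Holm procedure

Brannath and Kluge (2026) single out the weights $w_i(\vartheta)=a_i(\vartheta_i)/\sum_ja_j(\vartheta_j)$, where the $a_i$ are positive, continuous and non-increasing. We call these *Holm-type* weights. For them the logarithm in (7) can be removed (Theorem 3):

$$\mathbb P(V\ge k)\le 2\alpha/k. \tag{8}$$

For $k=m$ this reduces to the inequality of Rüschendorf (1982) for the average of p-values.

The procedure may therefore be run at the level $\alpha=k\alpha_0/2$, provided this is below one and (P) holds at that level. With probability at least $1-\alpha_0$, fewer than $k$ of the resulting bounds fail, for every choice of the $a_i$.

### 4.2 Sharpness of the bounds

All lower bounds are obtained with positive weights and marginally standard normal estimates (Theorem 4). They are suprema over the weights and the joint distribution. Already over Holm-type weights,

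$$\sup\mathbb EV\ge\alpha\sum_{j=1}^m\max\Big(\frac1j,\frac2m\Big)\ge\alpha\{1+\gamma+\log(m/2)\}, \tag{9}$$

where $\gamma=0.577\ldots$ is Euler's constant. So (5) is sharp up to $0.43\alpha$. The value $2\alpha$ for equal weights in (6) cannot be improved, nor can (8) for $k\ge2$.

One might expect (8) to hold for all weights satisfying (W), but it does not. With weights that route the level through a binary tree we obtain

$$\sup\mathbb P(V\ge k)\ge\frac{\alpha}{12}\min\Big\{1,\frac{1+\log(m/k)}{k}\Big\}. \tag{10}$$

Together with $\mathbb P(V\ge k)\le\alpha$, this shows that (7) gives the correct order for all $k$ and $m$. In particular, about $\log m$ bounds can fail together with a probability of order $\alpha$.

## 5 Independent p-values

If $U_1,\dots,U_m$ are independent, then for all weights satisfying (W),

$$\mathbb P(V\ge k)\le\frac{\alpha^k}{k!}\quad(1\le k\le m),\qquad\text{and hence}\qquad\mathbb EV\le e^\alpha-1. \tag{11}$$

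The tail bound is sharp for every $k$ and $m$ (Theorems 4 and 5). For fixed weights it is immediate from the union bound over subsets of size $k$. It is therefore not increased at all by passing on level continuously, whereas the fixed-sequence test reaches $\alpha^k$.

As a consequence, under independence every SCI of the class controls the $k$-FWER at $\alpha_0$ when it is run at the level $\alpha=(k!\,\alpha_0)^{1/k}$, with the same proviso as in Section 4.1. For $k=2$ and $\alpha_0=0.025$ this level is about $0.22$. The existing algorithms for computing $L$ need no change.

## 6 Summary and discussion

The table collects the worst-case values for $2\le k\le m$. The constants $c_m$ and $c_m'$ lie between $1.57$ and $2$.

| Procedure | $\mathbb EV$, any dependence | $\mathbb P(V\ge k)$, any dependence | $\mathbb P(V\ge k)$, independence |
|---|---|---|---|
| Fixed-sequence test | $m\alpha$ | $\alpha$ | $\alpha^k$ |
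| Holm-type weights | $\alpha\{\log(m/2)+c_m\}$ | $2\alpha/k$ | $\alpha^k/k!$ |
| All weights with (W) | $\alpha\{\log(m/2)+c_m'\}$ | of order $\alpha\min\{1,\frac{1+\log(m/k)}{k}\}$ | $\alpha^k/k!$ |

Continuous weights were introduced to make the bounds informative, and the accompanying power loss has been regarded as the price of this. Inequality (3) shows that the same mechanism also limits the accumulation of errors. This protection is uniform in the weights, so it persists when they are made arbitrarily steep in order to imitate a binary test.

We have not determined the exact constant in (5) for $m\ge3$, nor the constant factor between (7) and (10). We also do not know whether (4) and $\pi_i\le\alpha$ describe all attainable vectors of failure probabilities. Mixtures of discrete and continuous parameters, and weights that do not sum to one, are not covered by our results.

## Appendix A: Mathematical results for Section 3

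The first two lemmas are standard arguments for monotone maps; for the first, compare Crandall and Tartar (1980).

**Lemma 1.** *If $z'_i\ge z_i$ for $i\in T$ and $z'_i\le z_i$ for $i\notin T$, then $w_T(z')\le w_T(z)$.*

*Proof.* Let $y=z\wedge z'$, taken component-wise. By (W), $w_i(y)\le w_i(z)$ for $i\in T$ and $w_i(y)\le w_i(z')$ for $i\notin T$. Summing gives $1\le w_T(z)+1-w_T(z')$. ∎

**Lemma 2.** *Let $g_i$ be continuous on $[l_i,h_i]$, where $l_i\le h_i$. Consider the set of all $z\in\times_i[l_i,h_i]$ such that, for each $i$, $z_i=l_i$ or $g_i(z_i)\le\alpha w_i(z)$. This set has a greatest element $z^*$, and $g_i(z_i^*)\ge\alpha w_i(z^*)$ whenever $z_i^*<h_i$.*

*Proof.* The set is compact and contains $l$. By (W) it is closed under component-wise maxima, so a maximizer of $\sum_iz_i$ is its greatest element. If $z^*_i<h_i$ and $g_i(z_i^*)<\alpha w_i(z^*)$, a small increase of $z_i^*$ preserves this inequality and lowers no other weight. This contradicts maximality. ∎

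**Lemma 3.** *For every data set there are points $\lambda^n\in C$ with $\lambda^n\to L$ such that $p_i(\lambda_i^n)=\alpha w_i(\lambda^n)+1/n$ whenever $\lambda^n_i>-n$. Moreover, (2) holds for all $z\in\mathbb R^m$.*

*Proof.* Choose $h$ with $p_i(h)>\alpha$ for all $i$. Let $n$ be so large that $-n<h$ and $p_i(h)>\alpha+1/n$ for all $i$. Let $\lambda^n$ be the point of Lemma 2 for the box $[-n,h]^m$ and $g_i=p_i-1/n$. Since $g_i(h)>\alpha$, we have $\lambda_i^n<h$. Hence $p_i(\lambda_i^n)\ge\alpha w_i(\lambda^n)+1/n$, with equality if $\lambda_i^n>-n$. In particular, $\lambda^n\in C$ and $\lambda^n\ge L$.

Let $\vartheta\in C$. For large $n$ we have $\vartheta_i\ge-n$ and $p_i(\vartheta_i)>\alpha w_i(\vartheta)+1/n$ for all $i$. If $S=\{i:\lambda_i^n>\vartheta_i\}$ were non-empty, Lemma 1 would give

$$\sum_{i\in S}p_i(\vartheta_i)\le\sum_{i\in S}p_i(\lambda^n_i)=\alpha w_S(\lambda^n)+\frac{|S|}n\le\alpha w_S(\vartheta)+\frac{|S|}n<\sum_{i\in S}p_i(\vartheta_i).$$

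So $\lambda^n\le\vartheta$ eventually, for every $\vartheta\in C$. This proves $\lambda^n\to L$.

Now let $z$ and $T$ be as in (2). Put $z_i^n=z_i$ for $i\in T$ and $z_i^n=\max(z_i,\lambda_i^n)$ for $i\notin T$. Then $z^n\to z$. For large $n$ we have $\lambda_i^n\ge L_i\ge z_i>-n$ on $T$. By Lemma 1,

$$\sum_{i\in T}p_i(L_i)\le\alpha w_T(\lambda^n)+m/n\le\alpha w_T(z^n)+m/n.$$

Letting $n\to\infty$ and using the continuity of $w$ gives (2). ∎

**Theorem 1.** *Under (P) and (W), inequality (3) holds for every $\vartheta^0\in\mathbb R^m$ and $t>0$.*

*Proof.* Put $y_i=\pi_i\wedge t$. We define a non-random $z\ge\vartheta^0$ and random variables $\chi_i\in[0,1]$ with $\mathbb E\chi_i=y_i$.

- If $\pi_i\le t$, let $z_i=\vartheta_i^0$ and $\chi_i=\mathbf 1\{L_i>z_i\}$.
- If $\pi_i>t$, choose $z_i\ge\vartheta^0_i$ with $\mathbb P(L_i>z_i)\le t\le\mathbb P(L_i\ge z_i)$, which is possible because $L_i<\infty$. Let $\chi_i=\mathbf 1\{L_i>z_i\}+c_i\mathbf 1\{L_i=z_i\}$, with $c_i\in[0,1]$ chosen so that $\mathbb E\chi_i=t$.

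For each data set, $\chi$ is a convex combination of indicator vectors of sets $T$ admitted in (2). On such sets $p_i(\vartheta_i^0)\le p_i(L_i)$. Hence

$$\sum_i\chi_i\,p_i(\vartheta^0_i)\le\alpha\sum_i\chi_i\,w_i(z).$$

Among all $[0,1]$-valued $\chi_i$ with mean $y_i$, the expectation of $\chi_i\,p_i(\vartheta_i^0)$ is smallest when $\chi_i$ selects the smallest values of $p_i(\vartheta_i^0)$. It is therefore at least $G_i(y_i)$, and we obtain $\sum_iG_i(y_i)\le\alpha\sum_iy_iw_i(z)$.

Finally, since the weights sum to one,

$$\sum_iy_i\{w_i(z)-w_i(\vartheta^0)\}=\sum_i(y_i-t)\{w_i(z)-w_i(\vartheta^0)\}\le0.$$

Indeed, $y_i<t$ occurs only if $z_i=\vartheta_i^0$, and then $w_i(z)\ge w_i(\vartheta^0)$ by (W). ∎

## Appendix B: Upper bounds under arbitrary dependence

**Theorem 2.** *Under (P) and (W), inequalities (5), (6) and (7) hold for every joint distribution of the p-values.*

*Proof.* Let $\pi_i=\mathbb P(L_i>\theta_i)$. We integrate (4) as in the classical $L\log L$ bound for maximal functions. For $0<c\le s$ and $0\le y\le s$,

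$$\int_c^s\frac{(y\wedge t)^2}{t^2}\,dt+\frac{y^2}{s}\ge2y-c,$$

because the left side equals $2y-c$ if $y\ge c$, and $y^2/c$ otherwise. Take $y=\pi_i\wedge s$ and sum over $i$. By (4),

$$2\sum_i(\pi_i\wedge s)-mc\le2\alpha\log(s/c)+2\alpha.$$

The choice $c=2\alpha/m$ gives

$$\sum_i(\pi_i\wedge s)\le\alpha\Big\{2+\log\frac{ms}{2\alpha}\Big\}\qquad\text{for }s\ge2\alpha/m. \tag{12}$$

Since $\pi_i\le\alpha$ and $\mathbb EV=\sum_i\pi_i$, the case $s=\alpha$ is (5).

For $t=1$, the first inequality in (4) can be written as $\|\pi-\alpha w(\theta)\|_2\le\|\alpha w(\theta)\|_2$. The Cauchy–Schwarz inequality then gives (6).

For (7), put $\rho=\mathbb P(V\ge k)$ and $x=k\rho/\alpha$. We may assume $x>2$, so that $\rho>2\alpha/m$. We have

$$k\rho\le\sum_i\mathbb P(L_i>\theta_i,\,V\ge k)\le\sum_i(\pi_i\wedge\rho).$$

By (12) and $\log(x/2)\le x/2-1$, this yields $x\le1+\log(m/k)+x/2$, which is (7). ∎

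**Theorem 3.** *Under (P) and with Holm-type weights, $\mathbb P(V\ge k)\le2\alpha/k$ for all $k\ge1$ and every joint distribution of the p-values.*

*Proof.* We first recover the fixed point equation of Brannath and Kluge (2026). With $\lambda^n$ from Lemma 3, put $\kappa_n=\alpha/\sum_ja_j(\lambda^n_j)$. If $L_j=-\infty$ for some $j$, then $\alpha w_j(\lambda^n)=\kappa_na_j(\lambda_j^n)<p_j(\lambda_j^n)\to0$, and so $\kappa_n\to0$. The weights $w_i(\lambda^n)$ would then tend to zero both for finite and for infinite $L_i$, which is impossible. Thus $L$ is finite, and Lemma 3 gives

$$p_i(L_i)=\kappa\,a_i(L_i)\quad\text{with }\kappa=\alpha\Big/\sum_ja_j(L_j),\qquad\text{so that}\quad\sum_ip_i(L_i)=\alpha.$$

Let $b_i=a_i(\theta_i)$, $A=\{V\ge k\}$ and $A_i=A\cap\{L_i>\theta_i\}$. By monotonicity,

$$U_i\le p_i(L_i)\le\kappa b_i\ \text{ on }A_i,\qquad p_i(L_i)\ge\kappa b_i\ \text{ on }A\setminus A_i.$$

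For two outcomes $\omega',\omega$, let $\eta(\omega',\omega)$ be $1$, $\frac12$ or $0$ according to whether $\kappa(\omega')$ is smaller than, equal to or larger than $\kappa(\omega)$. For events $B',B$ put

$$M(B',B)=\int_B\int_{B'}\eta(\omega',\omega)\,d\mathbb P(\omega')\,d\mathbb P(\omega).$$

By symmetry, $M(B,B)=\mathbb P(B)^2/2$. Since $U_i$ is a valid p-value,

$$\mathbb E[p_i(L_i);A_i]\ge\mathbb E[U_i;A_i]\ge\mathbb P(A_i)^2/2=M(A_i,A_i).$$

Now fix $\omega\in A\setminus A_i$. If $\omega'\in A_i$ and $\eta(\omega',\omega)>0$, then $U_i(\omega')\le\kappa(\omega)b_i$. The set of these $\omega'$ thus has probability at most $\kappa(\omega)b_i$, which is at most the value of $p_i(L_i)$ at $\omega$. Hence

$$\mathbb E[p_i(L_i);A\setminus A_i]\ge M(A_i,A\setminus A_i).$$

We add the last two displays and sum over $i$. Every point of $A$ lies in at least $k$ of the $A_i$, so

$$\alpha\,\mathbb P(A)\ge\sum_iM(A_i,A)\ge k\,M(A,A)=k\,\mathbb P(A)^2/2.\qquad∎$$

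## Appendix C: Sharpness of the bounds

In this appendix $\theta=0$ and $p_i(x)=\Phi(x-X_i)$ with standard normal $X_i$. Any joint distribution of uniform $U_i$ is realized by $X_i=-\Phi^{-1}(U_i)$.

**Theorem 4.** *In this model the following statements hold. The suprema are taken over the stated weights and, except in (c), over all joint distributions.*

*(a) Over Holm-type weights, (9) holds.*

*(b) Over Holm-type weights, $\sup\mathbb P(V\ge k)=2\alpha/k$ for $2\le k\le m$. Over those with $w_i(\theta)=1/m$ for all $i$, $\sup\mathbb EV=2\alpha$.*

*(c) For independent $X_i$ and over Holm-type weights, $\sup\mathbb P(V\ge k)=\alpha^k/k!$ for $1\le k\le m$.*

*(d) Over positive weights satisfying (W), (10) holds for $1\le k\le m$.*

The upper bounds in (b) and (c) follow from Theorems 2, 3 and 5. For the lower bounds in (a) to (c) we use a weighted form of the exponential penalization of Brannath and Schmidt (2014).

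**Lemma 4.** *Fix $r_1,\dots,r_m,k\in I$, and let $K=\{i:r_i\le k\}$. Use the Holm-type weights with $a_i(x)=\exp\{-nr_i-n^2\max(x,0)\}$. If $\sum_{i\in K}U_i<\alpha$, then all bounds in $K$ fail for all sufficiently large $n$.*

*Proof.* Suppose that $\vartheta\in C$ and $\vartheta_j\le1/(2n)$ for some $j\in K$. Then $a_j(\vartheta_j)\ge e^{-n(k+1/2)}$. Every $i$ outside $S=\{i\in K:\vartheta_i\le k/n\}$ has $a_i(\vartheta_i)\le e^{-n(k+1)}$, and so $w_i(\vartheta)\le e^{-n/2}$. Therefore

$$\alpha(1-me^{-n/2})\le\alpha w_S(\vartheta)\le\sum_{i\in S}p_i(\vartheta_i)\le\sum_{i\in K}p_i(k/n).$$

The outer terms do not depend on $\vartheta$, and they violate this inequality for large $n$. Then $L_j\ge1/(2n)>0$ for all $j\in K$. ∎

### Proof of (a) to (c) in Theorem 4

For every $k\ge2$ there are $k$ uniform variables on $[0,1]$ with constant sum $k/2$ (Gaffke and Rüschendorf, 1981). Indeed, for uniform $\xi$ one can combine pairs $(\xi,1-\xi)$ with at most one triple $(\xi,\ (\xi+\frac12)\bmod1,\ 1-(2\xi\bmod1))$.

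Fix $0<\beta<\alpha$ and $2\le k\le m$, and let $\zeta$ be uniform on $(0,1)$. If $\zeta>2\beta/k$, put $U_1=\dots=U_k=\zeta$. Otherwise let $U_1,\dots,U_k$ be uniform on $[0,2\beta/k]$ with sum $\beta$. Then each of these $U_i$ is uniform on $(0,1)$. Any remaining $U_i$ are arbitrary uniform variables. In each case below we apply Lemma 4 and Fatou's lemma as $n\to\infty$, and then let $\beta\uparrow\alpha$.

For (a), take this distribution with $k=m$, and $r_i=i$. We have $U_1+\dots+U_j\le\beta$ whenever $\zeta\le\beta\max(1/j,2/m)$. This gives the first inequality in (9). With $N=\lfloor m/2\rfloor$, the sum in (9) is at least $1+\sum_{j\le N}1/j$. The sequence $\sum_{j\le N}1/j-\log(N+\frac12)$ decreases to $\gamma$, by the convexity of $1/x$. Since $N+\frac12\ge m/2$, the second inequality follows.

For (b), take $r_i=i$. The first $k$ p-values sum to $\beta$ with probability $2\beta/k$. For the second statement take $k=m$ and all $r_i=1$, so that the weights at $\theta$ are equal.

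For (c), take $r_i=i$ and independent $U_i$. Then $\mathbb P(U_1+\dots+U_k<\alpha)=\alpha^k/k!$. ∎

### Proof of (d) in Theorem 4

Let $\ell,J\ge1$ be integers with $\ell(2^J-1)\le m$. We show that

$$\sup\mathbb P(V\ge\ell J)\ge\alpha/(2\ell). \tag{13}$$

*The weights.* Consider the $2^J-1$ half-open dyadic intervals $D\subseteq[0,1)$ of lengths $|D|=1,\frac12,\dots,2^{1-J}$. Denote the midpoint of $D$ by $\mu_D$ and its left half by $D^-$. Assign to the intervals disjoint blocks $B_D\subseteq I$ of $\ell$ indices each. For $y\in[0,1)$, list the indices of all blocks $B_D$ with $y\in D^-$, longer intervals first and in a fixed order within each block.

Fix $0<\varepsilon<1$. Given $\vartheta$, we say that $y$ is *taken* by the first index $i$ in its list with $\vartheta_i<\varepsilon y$. This resembles the cutoff description of matching markets in Azevedo and Leshno (2016). Let $v_i(\vartheta)$ be the Lebesgue measure of the points taken by $i$, and $v_0(\vartheta)$ that of the points not taken. Put

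$$w_i=\varepsilon/m+(1-\varepsilon)(v_i+v_0/m).$$

Increasing $\vartheta_j$ by $x$ only releases points taken by $j$, and these have measure at most $x/\varepsilon$. Hence the weights are positive and satisfy (W).

*The distribution.* Fix $0<\beta<\alpha$ and an event $A$ of probability $\rho=\beta/(2\ell)$. On $A$ draw $\xi$ uniformly from $[0,1)$. Call $D$ *active* if $A$ occurs and $\xi\in D$, which has probability $\rho|D|$. For active $D$ put

$$h_D=\tfrac12\big((\mu_D-\xi)\bmod|D|\big),\qquad U_i=\beta h_D/\ell\quad(i\in B_D).$$

Given that $D$ is active, $h_D$ is uniform on $[0,|D|/2)$, so these $U_i$ are uniform on $[0,\rho|D|)$. If $D$ is not active, let them be uniform on $[\rho|D|,1)$. Indices outside the blocks receive arbitrary uniform variables. Then all $U_i$ are uniform.

*The failing bounds.* Fix an outcome in $A$ with $h_D>0$ for all active $D$, which holds almost surely on $A$. For all sufficiently small $\varepsilon$,

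$$\sum_{i\in B_D}p_i(\varepsilon)<(1-\varepsilon)\alpha h_D\qquad\text{for all active }D, \tag{14}$$

because the left side tends to $\beta h_D$. We claim that every $\vartheta\in C$ then satisfies $\vartheta_i\ge\varepsilon(\mu_D-h_D)$ for all active $D$ and $i\in B_D$. We use induction from longer to shorter intervals.

Let $D$ be active, and let $B_{D'}$ precede $B_D$ in the list of some $y\in D^-$. Then $D$ is contained in the left half of $D'$. So $D'$ is active and $h_{D'}=(\mu_{D'}-\xi)/2$. The left endpoint of $D$ is at most $\xi$ and its right endpoint is at most $\mu_{D'}$. Hence

$$y<\mu_D\le(\xi+\mu_{D'})/2=\mu_{D'}-h_{D'}.$$

By the induction hypothesis, no index of $B_{D'}$ takes $y$.

Suppose now that $\vartheta_i<\varepsilon(\mu_D-h_D)$ for some $i\in B_D$. Then all points of $[\mu_D-h_D,\mu_D)\subseteq D^-$ are taken by indices in $S=\{j\in B_D:\vartheta_j<\varepsilon\}$. Therefore

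$$(1-\varepsilon)\alpha h_D\le\alpha w_S(\vartheta)\le\sum_{j\in S}p_j(\vartheta_j)\le\sum_{j\in B_D}p_j(\varepsilon),$$

which contradicts (14). This proves the claim.

Since $h_D<|D|/2\le\mu_D$, all bounds in the $J$ active blocks fail. Fatou's lemma as $\varepsilon\downarrow0$, followed by $\beta\uparrow\alpha$, gives (13).

*Choice of $\ell$ and $J$.* Put $j=\lfloor\log_2(1+m/k)\rfloor\ge1$, $J=\min(k,j)$ and $\ell=\lceil k/J\rceil$. Then $\ell J\ge k$ and $\ell\le\min(k,2k/J)$, so $\ell(2^J-1)\le m$. By (13), $\sup\mathbb P(V\ge k)\ge\alpha J/(4k)$. Finally, $1+\log(m/k)\le1+(j+1)\log2\le3j$, which gives (10). ∎

## Appendix D: Mathematical results for independent p-values

**Theorem 5.** *Assume (P) and (W), and let $U_1,\dots,U_m$ be independent. Then (11) holds.*

*Proof.* By the randomized probability integral transform, there are independent uniform variables $u_i\le U_i$ on an extension of the probability space. Fix $n\ge1$.

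For $F\subseteq I$, let $z(F)$ be the point of Lemma 2 with $g_i\equiv u_i$ and $l_i=\theta_i$, and with $h_i=\theta_i+n$ for $i\in F$ and $h_i=\theta_i$ otherwise. This point depends only on $(u_i)_{i\in F}$. It is upper semicontinuous in these variables, and hence measurable. It is non-decreasing in $F$.

*A search procedure.* Start with $F=\emptyset$ and $c_j=0$ for all $j$. In each step, take the smallest $j\notin F$ with $c_j<\alpha w_j(z(F))$, and stop if there is none.

- If $u_j\le\alpha w_j(z(F))$, add $j$ to $F$ and call the step a *hit*.
- Otherwise, raise $c_j$ to $\alpha w_j(z(F))$.

The search stops after at most $m(m+1)$ steps. By (W), the weight $w_j(z(F))$ cannot decrease as long as $z_j(F)=\theta_j$. Moreover, $z_i(F)>\theta_i$ implies $u_i\le\alpha w_i(z(F))$ by the definition of $z(F)$. Almost surely we therefore have, at every stage,

$$u_i\le\alpha w_i(z(F))\quad(i\in F),\qquad c_j\le\alpha w_j(z(F))\ \text{ and }\ c_j<u_j\quad(j\notin F).$$

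Consequently, the residual $R=\alpha-\sum_{i\in F}u_i-\sum_{j\notin F}c_j$ is non-negative. If $j$ is examined next, then $d=\alpha w_j(z(F))-c_j$ is at most $R$.

*The number of hits.* Given any stage, consider the vectors $(u_j)_{j\notin F}\in\times_{j\notin F}(c_j,1]$ that lead to at least $r$ hits within the next $s$ steps. We claim that their Lebesgue measure is at most $R^r/r!$, and use induction on $s$.

The claim is clear if $r=0$, if $s=0$, or if the search has stopped. Otherwise, let $j$ be examined next. A value $u_j=c_j+x$ with $0<x\le d$ gives a hit and the residual $R-x$. Larger values give no hit and the residual $R-d$. By Fubini's theorem and the induction hypothesis, the measure is at most

$$\int_0^d\frac{(R-x)^{r-1}}{(r-1)!}\,dx+\frac{(R-d)^r}{r!}=\frac{R^r}{r!}.$$

At the start $R=\alpha$. Hence the final set $F$ satisfies $\mathbb P(|F|\ge k)\le\alpha^k/k!$.

*Comparison with $V$.* Let $z=z(F)$ for the final $F$, and suppose that $L_i\le\theta_i+n$ for all $i$. Put $T=\{i:L_i>z_i\}$.

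- For $i\in T\cap F$ we have $z_i<\theta_i+n$, so $u_i\ge\alpha w_i(z)$ by Lemma 2.
- For $i\in T\setminus F$ we have $u_i>c_i=\alpha w_i(z)$, because the search has stopped.

In both cases $p_i(L_i)>U_i\ge u_i\ge\alpha w_i(z)$. By (2), the set $T$ must be empty. Thus $L_j\le z_j=\theta_j$ for all $j\notin F$, and $V\le|F|$. We conclude that

$$\mathbb P\big(V\ge k,\ L_i\le\theta_i+n\text{ for all }i\big)\le\alpha^k/k!.$$

Letting $n\to\infty$ gives the tail bound in (11), and summing it over $k$ gives the bound for $\mathbb EV$. ∎
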